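\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\dom}{\mathcal{Q}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zero}{\mathbf{0}}

\title{Global linear convergence of Newton's method\\ without a separate descent argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Karimireddy, Stich and Jaggi that damped Newton steps converge linearly when the Hessian is \emph{stable} on the initial level set. One second-derivative test shows that the Newton model lies above the objective on all of $\real^n$, once the objective is clipped at its current value. Solvability of the Newton system, descent and sufficient decrease all follow from this inequality. We obtain the original rate under slightly weaker hypotheses, and the same argument handles trust regions, proximal terms and inexact steps.
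\end{abstract}

\section{Introduction}
Let $f\colon\real^n\to\real$ be convex and twice differentiable, and suppose that the problem
\[
  \min_{\xv\in\real^n} f(\xv)
\]
has a solution $\xv^\star$. The damped Newton method moves by a fixed fraction $1/\sigma$ of the Newton step. Karimireddy, Stich and Jaggi \cite[Theorem 2]{ksj} proved that each such move multiplies the error by at most $1-1/(c\sigma)$, provided that $\sigma\ge c$ and that the curvature of $f$ along any segment of the initial level set varies by a factor of at most $c$.

Their argument has to overcome a circularity. Stability gives a quadratic upper bound on $f$, but only inside the level set, and this same bound is needed to show that the next iterate is inside the level set. The longest part of their proof is the descent lemma which resolves this \cite[Lemma 3]{ksj}. It uses a small gradient step to argue that the Newton system is solvable, shows that a small Newton step descends, and then reaches the actual step-size by an intermediate value argument.

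\paragraph{A clipped upper bound.}
We bound $\min\{f(\yv),f(\xv)\}$ in place of $f(\yv)$, where $\xv$ is the current point. The quadratic bound for this clipped function holds for \emph{every} $\yv$, so nothing has to be checked before it is used. Its proof is about as long as that of the Taylor bound which it replaces.

\paragraph{Our contributions.}
Section~\ref{sec:exact} contains a complete proof of the main theorem of \cite{ksj}, with the same constant and the same range of step-sizes. It consists of one second-derivative test, one Taylor expansion and one substitution. The separate descent argument disappears, and neither the Newton decrement nor the minimum value of any quadratic is computed. The hypotheses of positive curvature and of a bounded level set are not needed. Sections~\ref{sec:trust} and~\ref{sec:approx} obtain the trust-region and inexact proximal rates in the same way, without the lemma comparing constrained minima which \cite{ksj} imports from \cite{balancing}. Section~\ref{sec:opt} shows that the main bound loses at most a factor of two in the number of iterations.

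\paragraph{Related work.}
The simplest earlier proof that we know is the original one. Gower et al.\ \cite{rsn} extend it to random subspaces. They take the two quadratic bounds and the solvability of the Newton system as assumptions, and refer to \cite{ksj} for descent. Other linear rates, such as those in \cite{doikov,boosting}, concern a regularized step or assume smoothness and strong convexity. Cohen et al.\ \cite{cohen} had earlier analyzed a box-constrained Newton method under a form of local stability. Their condition holds around every point of the space, so the circularity does not arise.

Both of our tools are classical. Subtracting a parabola and examining an extremum is the device behind Lagrange's remainder and the one-dimensional maximum principle \cite{pw}. Testing a model on the segment towards $\xv^\star$ is familiar from Nesterov and Polyak \cite{np} and Nesterov \cite{composite}, and it appears in \cite{cohen,leewright} and in the trust-region analysis of \cite{ksj}. The scaling we use is the one underlying the lemma of \cite{balancing}. What we add is the clipped inequality and the shorter proof built on it.

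\section{Stable Hessians}
Fix a starting point $\xv_0$ and its level set $\dom=\{\xv : f(\xv)\le f(\xv_0)\}$, which is convex. For positive semi-definite $M$ write $\norm{\vv}_M^2=\vv^\top M\vv$.

\begin{assumption}[$c$-stability]\label{asm:stable}
There is a constant $c\ge1$ such that, for all $\xv,\yv\in\dom$,
\[
  \norm{\yv-\xv}^2_{\nabla^2f(\yv)}\le c\,\norm{\yv-\xv}^2_{\nabla^2f(\xv)}\,.
\]
\end{assumption}

In \cite{ksj} it is also required that these quantities be positive for $\xv\ne\yv$, and that $\dom$ be bounded. We keep only the existence of $\xv^\star$, which boundedness implies. Whenever $\xv$ and $\xv+s\vv$ belong to $\dom$, we have
\begin{equation}\label{eq:line}
  \tfrac1c\,\norm{\vv}^2_{\nabla^2f(\xv)}\le\norm{\vv}^2_{\nabla^2f(\xv+s\vv)}\le c\,\norm{\vv}^2_{\nabla^2f(\xv)}\,.
\end{equation}
This is trivial for $s=0$. Otherwise it is the assumption for these two points, taken in both orders and divided by $s^2$.

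\section{Convergence with exact Newton steps}\label{sec:exact}
The method is stated in Algorithm~\ref{alg:exact}, where $\dagger$ denotes the pseudo-inverse.

\begin{algorithm}[H]
\caption{Damped Newton method}\label{alg:exact}
\begin{algorithmic}[1]
\For{$t=0,1,\dots$}
\State $\xv_{t+1}\gets\xv_t-\frac1\sigma[\nabla^2f(\xv_t)]^\dagger\nabla f(\xv_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem 2]{ksj}}]\label{thm:exact}
If Assumption~\ref{asm:stable} holds and $\sigma\ge c$, then Algorithm~\ref{alg:exact} satisfies, for all $T\ge0$,
\[
  f(\xv_T)-f(\xv^\star)\le\Big(1-\frac1{c\sigma}\Big)^T\big[f(\xv_0)-f(\xv^\star)\big]\,.
\]
\end{theorem}

For a point $\xv\in\dom$, put $H=\nabla^2f(\xv)$ and define the model
\[
  m(\vv)=\ip{\nabla f(\xv)}{\vv}+\frac\sigma2\norm{\vv}_H^2\,.
\]

\begin{lemma}[Clipped upper bound]\label{lem:clip}
Under the hypotheses of Theorem~\ref{thm:exact}, for every $\vv\in\real^n$,
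\[
  \min\{f(\xv+\vv)-f(\xv),\,0\}\le m(\vv)\,.
\]
\end{lemma}

\begin{proof}
Suppose that the left side equals $m(\vv)+\eps$ with $\eps>0$. The function
\[
  e(s)=f(\xv+s\vv)-f(\xv)-m(s\vv)-\eps s^2
\]
has $e(0)=e'(0)=0$ and $e(1)\ge0$. It therefore attains its minimum over $[0,1]$ at some $s<1$, where $e(s)\le0$ and $e''(s)\ge0$ (also if $s=0$, since $e'(0)=0$). From $e(s)\le0$ and $s^2\le s$ we get
\[
  f(\xv+s\vv)-f(\xv)\le m(s\vv)+\eps s^2\le s\,(m(\vv)+\eps)\le0\,.
\]
So $\xv+s\vv\in\dom$, and \eqref{eq:line} gives $e''(s)\le(c-\sigma)\norm{\vv}_H^2-2\eps<0$, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exact}}]
Let $\xv=\xv_t\in\dom$ and $\delta=f(\xv)-f(\xv^\star)$. We may assume $\delta>0$, since the method does not move from a minimizer.

By Lemma~\ref{lem:clip}, $m\ge-\delta$ everywhere. As $m$ is linear on $\ker H$, it must vanish there, so $\nabla f(\xv)\in(\ker H)^\perp=\operatorname{range}H$. Hence the step $\xv_{t+1}-\xv$ solves $\nabla f(\xv)+\sigma H\vv=\zero$ and minimizes $m$.

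Put $\uv=\xv^\star-\xv$ and $\alpha=1/(c\sigma)$. By Taylor's theorem and \eqref{eq:line}, for some $s\in(0,1)$,
\[
  -\delta=\ip{\nabla f(\xv)}{\uv}+\frac12\norm{\uv}^2_{\nabla^2f(\xv+s\uv)}
  \ge\ip{\nabla f(\xv)}{\uv}+\frac1{2c}\norm{\uv}_H^2=\frac{m(\alpha\uv)}{\alpha}\,.
\]
Therefore
\[
  \min\{f(\xv_{t+1})-f(\xv),\,0\}\le m(\xv_{t+1}-\xv)\le m(\alpha\uv)\le-\alpha\delta\,.
\]
The right side is negative, so $f(\xv_{t+1})\le f(\xv)-\alpha\delta$. Thus $\xv_{t+1}\in\dom$ and its error is at most $(1-\alpha)\delta$. The theorem follows by induction.
\end{proof}

The proof also repairs a small gap. In \cite[Lemma 3]{ksj}, the inclusion $\nabla f(\xv)\in\operatorname{range}H$ is inferred from $\norm{\nabla f(\xv)}_H>0$. That inequality alone is not enough, as $H=\operatorname{diag}(1,0)$ and the vector $(1,1)$ show.

\section{Trust region Newton steps}\label{sec:trust}
If steps are limited to length $r$ in some norm $\norm{\cdot}$, only nearby Hessians have to be compared. In this section and the next, $\dom$ has finite diameter $D$ in that norm, and $0<r\le D$.

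\begin{assumption}[$d(r)$-local stability]\label{asm:local}
The inequality of Assumption~\ref{asm:stable} holds with a constant $d(r)\ge1$ in place of $c$ for all $\xv,\yv\in\dom$ with $\norm{\yv-\xv}\le r$.
\end{assumption}

The trust-region method stays at $\xv_t$ if this point is optimal. Otherwise its step is any minimizer of the model at $\xv_t$ over the ball $\norm{\vv}\le r$.

\begin{theorem}[{\cite[Theorem 3]{ksj}}]\label{thm:trust}
If Assumption~\ref{asm:local} holds and $\sigma\ge d(r)$, then the trust-region method satisfies, for all $T\ge0$,
\[
  f(\xv_T)-f(\xv^\star)\le\Big(1-\frac{r}{D\sigma d(r)}\Big)^T\big[f(\xv_0)-f(\xv^\star)\big]\,.
\]
\end{theorem}

This is the case $g=0$, $H_t=\nabla^2f(\xv_t)$, $\eta=\Theta=1$ of Theorem~\ref{thm:approx} below. The factor $r/D$ comes from shortening $\uv$ so that it fits in the ball.

\section{Inexact and proximal extensions}\label{sec:approx}
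Now let $F=f+g$, where $g\colon\real^n\to\real\cup\{+\infty\}$ is convex and finite at $\xv_0$. Here $\xv^\star$ denotes a minimizer of $F$, and $\dom=\{\xv:F(\xv)\le F(\xv_0)\}$.

\subsection{The algorithm}
Given a positive semi-definite estimate $H_t$ of the Hessian, the model becomes
\[
  m_t(\vv)=\ip{\nabla f(\xv_t)}{\vv}+\frac\sigma2\norm{\vv}^2_{H_t}+g(\xv_t+\vv)-g(\xv_t)\,.
\]
A possibly randomized solver achieves a fraction $\Theta\in(0,1]$ of the best model decrease. We write $\expect_t$ for expectation conditional on everything that precedes the call to the solver at iteration $t$.

\begin{algorithm}[H]
\caption{Inexact proximal Newton method}\label{alg:approx}
\begin{algorithmic}[1]
\For{$t=0,1,\dots$}
\State Find $\vv_t$ with $\norm{\vv_t}\le r$ and $\expect_t[m_t(\vv_t)]\le\Theta\inf_{\norm{\vv}\le r}m_t(\vv)$
\State $\xv_{t+1}\gets\xv_t+\vv_t$ if $m_t(\vv_t)<0$, and $\xv_{t+1}\gets\xv_t$ otherwise\label{step:discard}
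\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
\begin{assumption}\label{asm:quality}
There is a constant $\eta\ge1$ such that, for every $t$ and for both $\vv=\xv_{t+1}-\xv_t$ and $\vv=\xv^\star-\xv_t$,
\[
  \tfrac1\eta\norm{\vv}^2_{H_t}\le\norm{\vv}^2_{\nabla^2f(\xv_t)}\le\eta\norm{\vv}^2_{H_t}\,.
\]
\end{assumption}

\begin{theorem}[{cf.\ \cite[Theorem 4]{ksj}}]\label{thm:approx}
If Assumptions~\ref{asm:local} and~\ref{asm:quality} hold and $\sigma\ge\eta d(r)$, then Algorithm~\ref{alg:approx} satisfies, for all $T\ge0$,
\[
  \expect\big[F(\xv_T)-F(\xv^\star)\big]\le\Big(1-\frac{\Theta r}{D\eta\sigma d(r)}\Big)^T\big[F(\xv_0)-F(\xv^\star)\big]\,.
\]
\end{theorem}

The argument of Section~\ref{sec:exact} carries over because $g$ cancels from the function $e$. It is written out in Appendix~\ref{app:proof}. Our statement differs from the one printed in \cite{ksj} in two places. The semi-norms in Assumption~\ref{asm:quality} are squared, which is how the proof in \cite{ksj} uses them. Also, Step~\ref{step:discard} discards a step that fails to decrease the model, which for a deterministic solver can happen only at a minimizer. The next section shows that the bound can fail if either change is omitted.

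\section{Optimality of the statements}\label{sec:opt}
\paragraph{The rate.}
For $\sigma\ge c>1$, the factor in Theorem~\ref{thm:exact} cannot be replaced by anything smaller than $(1-1/(c\sigma))^{2T}$. Take $\beta\in(1,c)$ and $\rho=1-\beta/(c\sigma)$. Choose a continuous even function $h$, supported in $[-1,1]$ and of integral zero, with $1-\beta\le h\le c-\beta=h(0)$. A narrow peak between two shallow troughs will do. Integrating twice from $-1$ gives a function $b$ supported in $[-1,1]$, with $b''=h$ and $b'(0)=0$. Set
\[
  f(x)=\frac\beta2x^2+w^2\sum_{t=0}^{T-1}b\Big(\frac{x-\rho^t}{w}\Big)\,.
\]
For small $w>0$ the bumps have disjoint supports that avoid $0$. Then $1\le f''\le c$, so Assumption~\ref{asm:stable} holds, and the minimum is $f(0)=0$. For $t<T$ we have $f'(\rho^t)=\beta\rho^t$ and $f''(\rho^t)=c$. Started at $x_0=1$, Algorithm~\ref{alg:exact} therefore reaches $x_T=\rho^T$. Letting $w\to0$ and then $\beta\to1$ gives $f(x_T)/f(x_0)\to(1-1/(c\sigma))^{2T}$.

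\paragraph{The two changes in Theorem~\ref{thm:approx}.}
Take $f(x)=x^2/2+K\max\{x-1,0\}^3$ with $K\ge0$, and let $g=0$, $x_0=1$ and $r=2$. Then $\dom=[-1,1]$, $D=2$ and $d(r)=1$.

Without the squares, $H_0=4$ would be admissible with $\eta=\sigma=2$. An exact step gives $x_1=7/8$ and the error ratio $49/64$, which exceeds the claimed $3/4$.

Without discarding, let $H_0=\eta=\sigma=1$, and let the solver return $-1$ with probability $7/8$ and $+1$ otherwise. Its accuracy is $\Theta=1/2$, yet $\expect[f(x_1)]=(2+K)/8$ is arbitrarily large.

\section{Conclusion}
A curvature bound on the level set is enough to majorize the clipped objective everywhere. Once this is known, linear convergence follows by comparing the Newton step with a single point on the way to the optimum, and the iterates stay in the level set as a consequence. We have not determined the exact worst-case factor after $T$ steps, which lies between $(1-1/(c\sigma))^{2T}$ and $(1-1/(c\sigma))^{T}$.

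\appendix
\part*{Appendix}
\section{Proof of the inexact proximal rate (Theorem~\ref{thm:approx})}\label{app:proof}
Suppose $\xv=\xv_t\in\dom$, and write $d=d(r)$ and $\delta=F(\xv)-F(\xv^\star)$. By Assumption~\ref{asm:local}, the bounds \eqref{eq:line} hold with $d$ in place of $c$ for points of $\dom$ at distance at most $r$.

\paragraph{The clipped bound.}
Let $\vv=\xv_{t+1}-\xv$. Then $\norm{\vv}\le r$ and $m_t(\vv)\le0$, so $g$ is finite on the segment from $\xv$ to $\xv+\vv$. Suppose that $\min\{F(\xv+\vv)-F(\xv),0\}=m_t(\vv)+\eps$ with $\eps>0$. On $[0,1]$ define
\begin{align*}
  e(s)&=F(\xv+s\vv)-F(\xv)-m_t(s\vv)-\eps s^2\\
      &=f(\xv+s\vv)-f(\xv)-s\ip{\nabla f(\xv)}{\vv}-\frac{\sigma s^2}{2}\norm{\vv}^2_{H_t}-\eps s^2\,.
\end{align*}
This function is twice differentiable, with $e(0)=e'(0)=0$ and $e(1)\ge0$. It has a minimizer $s<1$, at which $e(s)\le0$ and $e''(s)\ge0$. Since $m_t$ is convex and $m_t(\zero)=0$,
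\[
  F(\xv+s\vv)-F(\xv)\le m_t(s\vv)+\eps s^2\le s\,(m_t(\vv)+\eps)\le0\,.
\]
Thus $\xv+s\vv\in\dom$, and Assumptions~\ref{asm:local} and~\ref{asm:quality} give $e''(s)\le(\eta d-\sigma)\norm{\vv}^2_{H_t}-2\eps<0$, a contradiction.

Hence $\min\{F(\xv+\vv)-F(\xv),0\}\le m_t(\vv)$. By Step~\ref{step:discard}, either $m_t(\vv)<0$ or $\vv=\zero$. In both cases
\begin{equation}\label{eq:decrease}
  F(\xv_{t+1})-F(\xv)\le m_t(\vv)=\min\{m_t(\vv_t),0\}\,.
\end{equation}
In particular $\xv_{t+1}\in\dom$.

\paragraph{The comparison point.}
Put $\uv=\frac rD(\xv^\star-\xv)$ and $\alpha=1/(\eta\sigma d)\le1$. Then $\norm{\uv}\le r$, the segment from $\xv$ to $\xv+\uv$ lies in $\dom$, and
\begin{align*}
  \frac{m_t(\alpha\uv)}{\alpha}
  &\le\ip{\nabla f(\xv)}{\uv}+\frac{1}{2\eta d}\norm{\uv}^2_{H_t}+g(\xv+\uv)-g(\xv)\\
  &\le F(\xv+\uv)-F(\xv)\le-\frac rD\,\delta\,.
\end{align*}
The first inequality is convexity of $g$. The second is Taylor's theorem with Assumptions~\ref{asm:local} and~\ref{asm:quality}, and the third is convexity of $F$. Since $\norm{\alpha\uv}\le r$, the accuracy of the solver and \eqref{eq:decrease} yield
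\[
  \expect_t[F(\xv_{t+1})]-F(\xv)\le\expect_t[m_t(\vv_t)]\le\Theta\,m_t(\alpha\uv)\le-\frac{\Theta r}{D\eta\sigma d}\,\delta\,.
\]
The theorem follows by taking full expectations and using induction on $t$. \qed

\end{document}
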